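# View-Conditioned Causality in Databases: Dichotomies for Self-Join-Free Conjunctive Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A view-conditioned cause explains one answer to a query while all the other answers are held fixed. The associated decision problems are known to be NP-complete for some conjunctive queries, and we ask for which ones. We consider queries without self-joins, under functional dependencies, with each relation declared endogenous, exogenous or mixed. For every such query, deciding whether an answer has a view-conditioned cause is either tractable or NP-complete in data, and so is deciding whether a given tuple is one. The two criteria are explicit, and they differ. We also classify view-conditioned responsibility when no relation is declared endogenous, which covers arbitrarily partitioned instances. When no relation is mixed, either that problem is NP-complete or every view-conditioned cause keeps exactly its ordinary responsibility.

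&nbsp;

A user who distrusts one answer to a query often trusts the others. Actual causality in databases (Meliou et al., 2010) ignores this knowledge, because the hypothetical deletions that expose a cause may destroy any number of correct answers. *View-conditioned causality* (Meliou et al., 2011) forbids such deletions.

Salimi and Bertossi (2015) formulated this notion for a single relational query. They observed that an answer has a view-conditioned cause exactly when it can be deleted from the view without side effects, and inferred NP-completeness from (Buneman et al., 2002). They also proposed *endogenous delete-propagation*, in which only designated tuples may be deleted. Later work showed that recognizing view-conditioned causes and deciding their responsibility are NP-complete too, and identified key-preserving queries as a tractable case (Salimi and Bertossi, 2016; Bertossi and Salimi, 2017). These hardness results say that hard queries exist. We ask exactly which queries become hard when the other answers must be kept.

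Two neighboring problems have been classified for conjunctive queries without self-joins. When every tuple may be deleted, side-effect-free deletion is tractable for *head-dominated* queries and NP-complete for the others (Kimelfeld et al., 2012). This extends to functional dependencies (Kimelfeld, 2012). Ordinary responsibility was classified by Freire et al. (2015), who corrected the classification in (Meliou et al., 2010).

Salimi and Bertossi (2016) suggested carrying the tractable classes for delete-propagation over to causality. We find that head domination does not suffice once some tuples are exogenous, or once the candidate cause is given. Responsibility can be hard even for a two-atom query on which both neighboring problems are easy.

Our results concern data complexity and conjunctive queries without self-joins. The queries may come with functional dependencies, and each relation is declared endogenous, exogenous or mixed.

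1. We classify the two causality problems for all such queries, using one obstruction that we call a *fork*.

   (a) The existence of a view-conditioned cause is tractable or NP-complete (Theorem 3.1). This extends the P versus NP-complete dichotomies of Kimelfeld et al. (2012) and Kimelfeld (2012) to endogenous delete-propagation.

   (b) Recognizing view-conditioned causes in a given relation is NP-complete if a fork meets that relation, and tractable otherwise (Theorem 3.2). For some queries a cause is easy to find, although causes are hard to recognize.

2. We identify a second obstruction, a *trade-off*, that makes view-conditioned responsibility NP-complete (Theorem 4.1). In its absence:

   (a) If no relation is mixed, every view-conditioned cause keeps its ordinary responsibility. With (Freire et al., 2015), this gives a dichotomy when all tuples are endogenous.

   (b) If no relation is declared endogenous, the problem is tractable under a linearity condition, and NP-complete otherwise.

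## 1 PRELIMINARIES AND DECISION PROBLEMS

Throughout, $Q(\bar y)$ is a fixed conjunctive query in which no predicate occurs twice. The variables in $\bar y$ are its *head variables*. We identify each atom with its relation. We assume that atoms have no constants or repeated variables, since selections eliminate them. The query comes with two kinds of schema information.

- There is a possibly empty set of functional dependencies (FDs) on individual relations. We write each as $U\to z$, where $U\cup\{z\}$ consists of variables of the corresponding atom.
- Each atom is *endogenous*, *exogenous* or *mixed*. Endogenous and mixed atoms are called *deletable*.

An instance $D=D^n\cup D^x$ is partitioned into endogenous and exogenous tuples, and satisfies the FDs. The tuples of endogenous atoms must lie in $D^n$, and those of exogenous atoms in $D^x$. Mixed atoms may have both kinds. Salimi and Bertossi (2015) use two settings: arbitrary partitions, where all atoms are mixed, and the setting where all atoms are endogenous.

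A *witness* is an assignment $h$ to all variables such that $h(\alpha)\in D$ for every atom $\alpha$. It *uses* the tuples $h(\alpha)$, and it is an $\bar a$-*witness* if $h(\bar y)=\bar a$. Since $Q$ is fixed, all witnesses can be listed in polynomial time.

**Definition 1.1.** Let $\bar a\in Q(D)$ and $\tau\in D^n$.

(a) A set $\Lambda\subseteq D^n$ is *side-effect-free* if $Q(D\setminus\Lambda)=Q(D)\setminus\{\bar a\}$.

(b) A set $\Gamma\subseteq D^n\setminus\{\tau\}$ is a *contingency set* for $\tau$ if $\bar a\in Q(D\setminus\Gamma)$ and $\bar a\notin Q(D\setminus(\Gamma\cup\{\tau\}))$. It is a *VC-contingency set* if, in addition, $\Gamma\cup\{\tau\}$ is side-effect-free.

(c) The tuple $\tau$ is a *view-conditioned cause* (VC-cause) for $\bar a$ if it has a VC-contingency set.

(d) The *responsibility* $\rho(\tau)$ is $1/(1+k)$, where $k$ is the least size of a contingency set. It is $0$ if there is none. The *VC-responsibility* $\rho_{vc}(\tau)$ is defined in the same way from VC-contingency sets. □

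By monotonicity, the VC-causes are the members of the subset-minimal side-effect-free sets. So $\bar a$ has a VC-cause iff a side-effect-free set exists.

**Example 1.1.** The query $Q(c)\leftarrow \mathit{Order}(c,i,d),\mathit{Recalled}(i)$ lists the customers who ordered a recalled item. Let *Recalled* contain lamp and fan, let *Order* be as below, and let all tuples be endogenous.

| Customer | Item | Day |
|---|---|---|
| Ann | lamp | Mon |
| Ann | lamp | Tue |
| Ann | fan | Mon |
| Bob | lamp | Mon |

Consider the answer Ann, and let $\tau$ be her fan order. The contingency set $\{\mathit{Recalled}(\text{lamp})\}$ gives $\rho(\tau)=1/2$, but it also removes Bob. To keep Bob we must delete both of Ann's lamp orders, so $\rho_{vc}(\tau)=1/3$. □

**Definition 1.2.** Each of the following problems receives an instance $D$ and an answer $\bar a\in Q(D)$. Let $\theta$ be a deletable atom.

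(a) $\mathcal{VCP}(Q)$ asks whether $\bar a$ has a VC-cause.

(b) $\mathcal{VCDP}(Q,\theta)$ also receives an endogenous tuple $\tau$ of $\theta$, and asks whether it is a VC-cause.

(c) $\mathcal{VRDP}(Q,\theta)$ receives such a tuple and an integer $k\ge0$, and asks whether $\rho_{vc}(\tau)\ge 1/(1+k)$. The problem $\mathcal{RDP}(Q,\theta)$ asks the same about $\rho(\tau)$.

We omit $\theta$ when $\tau$ may belong to any relation. □

All these problems are in NP, since a set of deletions can be guessed and checked. Our NP-completeness proofs therefore address only hardness.

## 2 QUERY STRUCTURE AND SIDE EFFECTS

### 2.1 PROBES, REGIONS AND FORKS

We begin by describing how two witnesses can differ. Two variables are *adjacent* if they occur in a common atom, and connectivity of sets of variables refers to this graph. A set $S$ of variables *meets* an atom if it contains one of its variables, and *misses* it otherwise. We write $\mathrm{at}(S)$ for the set of atoms that $S$ meets.

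**Definition 2.1.** A set $S$ of variables is *open* if $U\cap S\ne\emptyset$ for every FD $U\to z$ with $z\in S$. A nonempty connected open set is a *probe* if it contains a head variable, and a *region* if it does not. □

Without FDs, every set is open. In general, unions of open sets are open. So are the connected components of an open set, because the variables of an FD are pairwise adjacent. Two regions that meet a common atom have a region as their union. Hence distinct maximal regions meet no common atom.

For assignments $g,h$, let $\Delta(g,h)$ be the set of variables on which they differ. Let $g[S\leftarrow h]$ agree with $h$ on $S$ and with $g$ elsewhere.

**Lemma 2.1.** *Let $g,h$ be witnesses. Then $\Delta(g,h)$ is open. If $S$ is a union of connected components of a set $W\supseteq\Delta(g,h)$, then $g[S\leftarrow h]$ is a witness. It maps $\beta$ to $h(\beta)$ for $\beta\in\mathrm{at}(S)$, and to $g(\beta)$ otherwise.*

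*Proof.* Openness restates that the FDs hold. If $S$ meets $\beta$, each variable of $\beta$ outside $S$ is outside $W$, so $g$ and $h$ agree on it. □

In particular, two $\bar a$-witnesses differ on a union of regions. Probes describe how witnesses for other answers can depart from an $\bar a$-witness. Deleting a tuple spares those witnesses that depart from it, which suggests the following preorder.

**Definition 2.2.** Let $\mathrm{pr}(\alpha)$ be the set of probes that meet $\alpha$.

(a) The atom $\alpha$ *shields* $\beta$, written $\alpha\preceq\beta$, if $\mathrm{pr}(\alpha)\supseteq\mathrm{pr}(\beta)$. We write $\alpha\prec\beta$ if the inclusion is strict. The words *minimal* and *incomparable*, applied to atoms, refer to $\preceq$.

(b) The *front* of a set $A$ of atoms consists of the deletable $\alpha\in A$ for which no endogenous $\nu\in A$ has $\nu\prec\alpha$.

(c) A region $K$ is a *fork* if the front of $\mathrm{at}(K)$ contains two incomparable atoms. □

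Without FDs, $\alpha$ shields $\beta$ iff every path from a head variable to a variable of $\beta$ contains a variable of $\alpha$.

**Example 2.1.** (ex. 1.1 cont.) Every probe meets *Order*, and the probe $\{c\}$ misses *Recalled*. So $\mathit{Order}\prec\mathit{Recalled}$, and there is no fork.

In $Q(y_1,y_2)\leftarrow R(y_1,x),S(x,y_2)$, the probes $\{y_1\}$ and $\{y_2\}$ make the atoms incomparable. So $\{x\}$ is a fork if both atoms are deletable. Under the FD $x\to y_2$, the set $\{y_2\}$ is not open, and the fork disappears. □

### 2.2 UNAVOIDABLE SIDE EFFECTS

Fix $D$ and $\bar a\in Q(D)$. We next identify tuples whose deletion does no harm beyond what removing $\bar a$ already requires.

**Definition 2.3.** Let $D^x\subseteq F\subseteq D$. An $F$-*cut* is a set $\Lambda\subseteq D\setminus F$ with $\bar a\notin Q(D\setminus\Lambda)$. A tuple $t\in D$ is $F$-*doomed* if, for every $F$-cut $\Lambda$, no witness in $D\setminus\Lambda$, for any answer, uses $t$. □

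If $\Lambda^*$ consists of $F$-doomed tuples, the definition gives
$$Q(D\setminus\Lambda)\subseteq Q(D\setminus\Lambda^*)\quad\text{for every $F$-cut }\Lambda. \tag{1}$$

**Lemma 2.2.** *Let $h$ be an $\bar a$-witness and $\alpha$ an atom. If $h(\beta)\in F$ for every $\beta$ with $\alpha\not\preceq\beta$, then $h(\alpha)$ is $F$-doomed.*

*Proof.* Suppose that $\Lambda$ is an $F$-cut and that $w$ is a witness in $D\setminus\Lambda$ with $w(\alpha)=h(\alpha)$. Let $S$ be the union of the connected components of $\Delta(w,h)$ that contain a head variable. These components are probes that miss $\alpha$. So every $\beta\in\mathrm{at}(S)$ has $\alpha\not\preceq\beta$, and thus $h(\beta)\in F$. By Lemma 2.1, $w[S\leftarrow h]$ is an $\bar a$-witness in $D\setminus\Lambda$, a contradiction. □

When a front is a chain, a doomed tuple can be read off a witness.

**Lemma 2.3.** *Let the front of $A$ be a chain $\alpha_1\preceq\dots\preceq\alpha_r$, and suppose $\bar a\notin Q(F)$. Let $h$ be an $\bar a$-witness with $h(\beta)\in F$ for all $\beta\notin A$, and $h(\nu)\notin F$ for all endogenous $\nu\in A$. Then there is a least $j$ with $h(\alpha_j)\notin F$, and $h(\alpha_j)$ is $F$-doomed.*

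*Proof.* Some atom $\beta$ has $h(\beta)\notin F$, and every such atom is a deletable member of $A$. For each of them there is an $i$ with $\alpha_i\preceq\beta$ and $h(\alpha_i)\notin F$. Indeed, if $\beta$ is in the front, take $\beta$ itself. Otherwise take a minimal endogenous $\nu\in A$ with $\nu\prec\beta$, which is in the front. Thus $j$ exists, and $\alpha_j$ shields every $\beta$ with $h(\beta)\notin F$. Lemma 2.2 applies. □

Contingency sets are also cuts. For an endogenous tuple $\tau$ of $\theta$, call an $\bar a$-witness $u$ with $u(\theta)=\tau$ a *pin*, and put
$$F_u=D^x\cup\{u(\beta):\beta\neq\theta\}.$$
A set $\Gamma\not\ni\tau$ is a contingency set for $\tau$ iff $\Gamma\cup\{\tau\}$ is an $F_u$-cut for some pin $u$, namely an $\bar a$-witness that survives $\Gamma$. Every $F_u$-cut contains $\tau$, so $\tau$ is $F_u$-doomed.

### 2.3 INSTANCES FOR THE LOWER BOUNDS

One construction serves for all but one of our reductions. Its parameters are:

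- a region $K$, a possibly empty open set $Z\subseteq K$, and two *selected* deletable atoms in $\mathrm{at}(K)$;
- a nonempty finite set $V$ of *gadgets*;
- a finite set of *demands* $d=(P_d,V_d)$, where $P_d$ is a probe that meets some atom of $\mathrm{at}(K)$, and $\emptyset\ne V_d\subseteq V$.

Let $0$ and $*$ be new symbols, and put $P_0=\emptyset$. Constants will be triples of *marks*. For $v\in V$, $i\in\{1,2\}$, and $d$ either $0$ or a demand with $v\in V_d$, define
$$h_{v,i,d}(x)=\big(\,v\text{ if }x\in K,\ \ i\text{ if }x\in Z,\ \ d\text{ if }x\in P_d\,\big),$$
where a mark is $0$ when its condition fails. The instance $D_0$ consists of all tuples $h_{v,i,d}(\beta)$. Let $\bar a$ be the answer given by $h_{v,i,0}$, and for a demand $d$ let $\bar b_d$ be the answer given by $h_{v,i,d}$. Neither depends on $v$ or $i$.

Given a deletable $\theta\in\mathrm{at}(K)$, we also use an instance $D_1$. It extends $D_0$ with the tuples of the assignment $u$ that is $(*,0,0)$ on $K$ and $(0,0,0)$ elsewhere. We put $\tau=u(\theta)$.

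Any two of these assignments differ on a union of sets among $K$, $Z$ and the $P_d$. Such a union is open, so both instances satisfy the FDs. The endogenous tuples are those of the endogenous and the selected atoms, together with $\tau$ in $D_1$.

For $\beta\in\mathrm{at}(K)$, the tuples $h_{v,1,0}(\beta)$ and $h_{v,2,0}(\beta)$ are the *base tuples* of $v$ at $\beta$. They coincide iff $Z$ misses $\beta$. For $\beta\notin\mathrm{at}(K)$, the tuple with all values $(0,0,0)$ is the *common tuple* of $\beta$. Finally, let
$$E=\{\alpha\in\mathrm{at}(K):\alpha\text{ is endogenous or selected, and $Z$ misses }\alpha\}.$$

Tuples from different assignments may join, so we must describe all witnesses. Say that a witness *carries* a demand $d$ if some variable has third mark $d$.

**Lemma 2.4.**

*(a) In every witness of $D_0$, all variables of $K$ have the same first mark $v\in V$. We say that the witness lies in $v$. The only additional witness of $D_1$ is $u$. So $u$ is the only pin for $\tau$, and $F_u$ contains all common tuples.*

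*(b) If a witness lies in $v$ and carries $d$, then exactly the variables of $P_d$ have third mark $d$, and $v\in V_d$. A witness gives $\bar a$ iff it carries no demand, and gives $\bar b_d$ iff it carries only $d$.*

*(c) A witness lying in $v$ maps $\beta$ to a base tuple of $v$, or to the common tuple when $\beta\notin\mathrm{at}(K)$, iff the probes of all the demands it carries miss $\beta$.*

*(d) Suppose that a set $\Lambda$ of endogenous tuples removes $\bar a$ and contains no common tuple. For each $v$, it contains a base tuple of $v$ at an atom of $E$, or two base tuples of $v$ at atoms that $Z$ meets.*

*Proof.* Each tuple comes from a single one of the listed assignments. So adjacent variables of $K$ have the same first mark in any witness. Likewise, a variable with third mark $d$ lies in $P_d$, and its neighbors in $P_d$ have that mark. By connectivity, these marks are constant on $K$ and on $P_d$.

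If the witness carries $d$, its tuple at an atom met by both $K$ and $P_d$ shows that the first mark on $K$ belongs to $V_d$. Hence a witness with first mark $*$ carries no demand and equals $u$. Since every probe contains a head variable, (a) and (b) follow.

A tuple of $D_0$ whose third marks are all $0$ is a base or common tuple, which gives (c). For (d), $\Lambda$ contains an endogenous base tuple of each of $h_{v,1,0}$ and $h_{v,2,0}$. If $Z$ meets the atoms of both tuples, the tuples are distinct. Otherwise one of the atoms is in $E$. □

For a map $\sigma$ from $V$ to the endogenous or selected atoms of $\mathrm{at}(K)$, let $\Lambda_\sigma$ contain the base tuples of each $v$ at $\sigma(v)$. By (c), a witness lying in $v$ survives $\Lambda_\sigma$ iff it carries a demand whose probe meets $\sigma(v)$.

A CNF is *monotone* if each clause is nonempty and is all positive or all negative. Satisfiability of monotone CNFs is NP-complete (Garey and Johnson, 1979). Buneman et al. (2002) used this problem for one particular query. The next lemma encodes it in any query with a suitable set $E$.

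**Lemma 2.5.** *Suppose that $E$ has two incomparable minimal atoms. Given a monotone CNF $\Phi$ with variable set $V$, we can construct demands in polynomial time such that:*

*(a) If $\Phi$ is satisfiable, some $\Lambda_\sigma$ of size $|V|$ is side-effect-free in $D_0$, and is a VC-contingency set for $\tau$ in $D_1$.*

*(b) If a set of deletions preserves every $\bar b_d$ and contains, for each $v$, a base tuple of $v$ at an atom of $E$, then $\Phi$ is satisfiable.*

*(c) Every probe that meets all atoms of $\mathrm{at}(K)$ is the probe of a demand.*

*Proof.* Choose incomparable minimal atoms $\alpha^+,\alpha^-$ of $E$ for which $\mathcal I=\mathrm{pr}(\alpha^+)\cap\mathrm{pr}(\alpha^-)$ is as large as possible. Choose $P^+\in\mathrm{pr}(\alpha^+)\setminus\mathcal I$ and $P^-\in\mathrm{pr}(\alpha^-)\setminus\mathcal I$. Then
$$\text{no }\chi\in E\text{ has }\mathrm{pr}(\chi)\supseteq\mathcal I\cup\{P^+,P^-\}. \tag{2}$$
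Otherwise some minimal $\chi\in E$ would have this property. Since $P^-$ meets $\chi$ and misses $\alpha^+$, these two minimal atoms would be incomparable. They would share the probes in $\mathcal I\cup\{P^+\}$, contrary to the choice of $\mathcal I$.

Create a demand $(P,\{v\})$ for every $P\in\mathcal I$ and $v\in V$. This ensures (c). For each clause, with variable set $c$, create the demand $(P^+,c)$ if the clause is positive, and $(P^-,c)$ if it is negative.

For (a), take a satisfying assignment. Let $\sigma(v)=\alpha^+$ if $v$ is true, and $\sigma(v)=\alpha^-$ otherwise. Then $|\Lambda_\sigma|=|V|$, and no $\bar a$-witness of $D_0$ survives. A witness that carries a demand with probe in $\mathcal I$ survives. So does any other witness that carries two demands, because their probes are disjoint and must therefore be $P^+$ and $P^-$.

The remaining answers are the $\bar b_d$ for clause demands $d$. If $v$ satisfies the clause, then $h_{v,1,d}$ survives. The statement about $D_1$ follows from Lemma 2.4(a).

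For (b), choose for each $v$ an atom $\sigma(v)\in E$ at which its base tuple is deleted. For every demand $d$, a surviving $\bar b_d$-witness lies in some $v\in V_d$, and Lemma 2.4(c) gives $P_d\in\mathrm{pr}(\sigma(v))$. In particular, $\mathcal I\subseteq\mathrm{pr}(\sigma(v))$ for all $v$.

Make $v$ true iff $P^+\in\mathrm{pr}(\sigma(v))$. Every positive clause is then satisfied. Every negative clause contains a $v$ with $P^-\in\mathrm{pr}(\sigma(v))$, and this $v$ is false by (2). □

## 3 THE COMPLEXITY OF VIEW-CONDITIONED CAUSES

### 3.1 EXISTENCE AND ENDOGENOUS DELETE-PROPAGATION

For the existence problem, only maximal regions matter. A fork is harmless if an endogenous atom elsewhere in the query shields all of its atoms.

**Theorem 3.1.** *Suppose that some maximal region $C$ is a fork and that no endogenous atom of $Q$ shields all atoms of $\mathrm{at}(C)$. Then $\mathcal{VCP}(Q)$ is NP-complete.*

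*Otherwise $\mathcal{VCP}(Q)$ is in P. In that case, whenever endogenous deletions can remove $\bar a$, a set of them that does so and loses the fewest other answers is computable in polynomial time.*

*Proof.* *Hardness.* Take $K=C$ and $Z=\emptyset$, and select two incomparable atoms from the front of $\mathrm{at}(C)$. They are minimal in $E$, so Lemma 2.5 turns a monotone CNF $\Phi$ into an instance $D_0$. If $\Phi$ is satisfiable, there is a side-effect-free set.

Conversely, let $\Lambda$ be side-effect-free, and let $\nu\notin\mathrm{at}(C)$ be endogenous. By hypothesis, some probe $P$ misses $\nu$ and meets an atom of $\mathrm{at}(C)$. Then $P\cup C$ is a probe that misses $\nu$ and meets all atoms of $\mathrm{at}(C)$. By Lemma 2.5(c) it is the probe of a demand $d$. Every $\bar b_d$-witness uses the common tuple of $\nu$, so that tuple is not in $\Lambda$. The other common tuples are exogenous. By Lemmas 2.4(d) and 2.5(b), $\Phi$ is satisfiable.

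*Tractability.* Partition the atoms into *blocks*: the sets $\mathrm{at}(C)$ for maximal regions $C$, and a singleton for each remaining atom. Let $D_B$ be the set of tuples of the relations in block $B$, and let $F_B=D^x\cup(D\setminus D_B)$.

We claim that for every $D^x$-cut $\Lambda$ there is a block $B$ such that $\Lambda\cap D_B$ is an $F_B$-cut. Otherwise each $B$ has an $\bar a$-witness $h_B$ that avoids $\Lambda\cap D_B$. All $\bar a$-witnesses agree outside the maximal regions. So the assignment that follows $h_{\mathrm{at}(C)}$ on each maximal region $C$, and takes these shared values elsewhere, agrees with $h_B$ on the atoms of every block $B$. It is an $\bar a$-witness that avoids $\Lambda$, a contradiction.

Discard the blocks with $\bar a\in Q(F_B)$, which have no $F_B$-cut. For each remaining block $B$ and each $\bar a$-witness $h$, we choose an endogenous $F_B$-doomed tuple of $h$.

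- If the front of $B$ is a chain, use Lemma 2.3 with $A=B$.
- Otherwise some endogenous atom $\nu$ shields all of $B$. Then $h(\nu)$ is $F_B$-doomed by Lemma 2.2.

The chosen tuples form a $D^x$-cut $\Lambda_B$. By the claim and (1), every $D^x$-cut $\Lambda$ satisfies
$$Q(D\setminus\Lambda)\subseteq Q(D\setminus(\Lambda\cap D_B))\subseteq Q(D\setminus\Lambda_B)$$
for some remaining block $B$. It therefore suffices to evaluate the query after each $\Lambda_B$ and take the best. If no block remains, $\bar a$ cannot be removed. □

Suppose that all atoms are endogenous and there are no FDs. An atom then shields all of $\mathrm{at}(C)$ iff it contains every head variable occurring in $\mathrm{at}(C)$. If $C$ is not a fork, any atom in its front shields all of $\mathrm{at}(C)$. So in this case the tractability condition is exactly head domination. The second choice in the proof corresponds to the unidimensional algorithm of Kimelfeld et al. (2012).

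### 3.2 RECOGNIZING A CAUSE

A given tuple can be counterfactual only if the rest of some pin is kept. This can rule out the deletions used above, so smaller regions now matter as well.

**Theorem 3.2.** *For a deletable atom $\theta$, the problem $\mathcal{VCDP}(Q,\theta)$ is NP-complete if some fork meets $\theta$, and is in P otherwise. In the latter case we can decide in polynomial time, for each pin $u$, whether a side-effect-free $F_u$-cut exists.*

*Proof.* *Hardness.* Let $K$ be a fork that meets $\theta$. Take $Z=\emptyset$, select two incomparable atoms from the front of $\mathrm{at}(K)$, and build $D_1$ from $\Phi$ by Lemma 2.5. If $\Phi$ is satisfiable, $\tau$ is a VC-cause. Conversely, a VC-contingency set contains no common tuple, by Lemma 2.4(a). Lemmas 2.4(d) and 2.5(b) then show that $\Phi$ is satisfiable.

*Tractability.* Fix a pin $u$. If $\bar a\in Q(F_u)$, there is no $F_u$-cut. Otherwise consider any $\bar a$-witness $h$ that does not use $\tau$. Exactly one connected component $K$ of $\Delta(u,h)$ meets $\theta$. It is a region, and by hypothesis not a fork.

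The $\bar a$-witness $h'=u[K\leftarrow h]$ has its tuples outside $\mathrm{at}(K)$ in $F_u$. For endogenous $\nu\in\mathrm{at}(K)$, the tuple $h'(\nu)=h(\nu)$ differs from $u(\nu)$, so it is not in $F_u$. Lemma 2.3, with $A=\mathrm{at}(K)$, yields an $F_u$-doomed tuple of $h'$ outside $F_u$. Its atom is in $\mathrm{at}(K)$, so $h$ uses it too.

These tuples, together with $\tau$, form an $F_u$-cut of doomed tuples. By (1), this cut is side-effect-free if any $F_u$-cut is. Trying all pins decides the problem. □

**Example 3.1.** Let all atoms of
$$Q(y)\leftarrow R(y,x_1,x_2),\ S(x_1,z),\ T(z,x_2)$$
be endogenous. The atom $R$ shields all atoms. Indeed, deleting the $R$-tuples of an answer has no side effects, so a VC-cause always exists and is easy to find.

However, $\{z\}$ is a fork, because the probes $\{y,x_1\}$ and $\{y,x_2\}$ make $S$ and $T$ incomparable. Recognizing VC-causes is NP-complete in $S$ and in $T$, and tractable in $R$. □

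A familiar class of queries avoids this phenomenon. A query is *free-connex acyclic* if it has a join tree, and still has one after adding an atom whose variables are the head variables.

**Corollary 3.3.** *If $Q$ is free-connex acyclic and all its atoms are endogenous, then $\mathcal{VCDP}(Q)$ is in P.*

*Proof.* Root the second join tree at the added atom. The nodes met by a connected set of variables form a subtree. For a region $K$, this subtree is $\mathrm{at}(K)$; let $\alpha$ be its top node. The subtree of a probe contains the root, so it contains $\alpha$ whenever it contains a member of $\mathrm{at}(K)$. Thus the endogenous atom $\alpha$ shields all of $\mathrm{at}(K)$. Every atom of the front is then equivalent to $\alpha$, and $K$ is not a fork. □

## 4 THE COMPLEXITY OF VIEW-CONDITIONED RESPONSIBILITY

### 4.1 SOURCE DELETIONS VS. SIDE EFFECTS

In Example 1.1, deleting from *Recalled* takes fewer tuples, while deleting from *Order* does less harm. Probes compare the harm. We now use regions to compare the number of tuples.

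**Definition 4.1.** Let $K$ be a region, and let $\alpha,\beta\in\mathrm{at}(K)$.

(a) We write $\alpha\sqsubseteq_K\beta$ if every region contained in $K$ that meets $\alpha$ also meets $\beta$.

(b) The atom $\alpha$ *replaces* $\beta$ in $K$ if $\alpha\prec\beta$ and $\alpha\sqsubseteq_K\beta$.

(c) The region $K$ is a *trade-off* if there are deletable $\varphi,\psi\in\mathrm{at}(K)$ with $\psi\not\preceq\varphi$, such that neither $\varphi$ nor any endogenous atom of $\mathrm{at}(K)$ replaces $\psi$ in $K$.

(d) A maximal region $C$ is *linear* if the deletable atoms of $\mathrm{at}(C)$ can be ordered so that those met by any one region contained in $C$ are consecutive. □

Without FDs, $\alpha\sqsubseteq_K\beta$ says that the variables of $\alpha$ in $K$ all occur in $\beta$. Every fork is a trade-off, as two incomparable atoms of its front show. In Example 1.1, the region $\{i,d\}$ is a trade-off, with $\varphi=\mathit{Order}$ and $\psi=\mathit{Recalled}$.

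**Theorem 4.1.** *Let $\theta$ be a deletable atom.*

*(a) If some trade-off meets $\theta$, then $\mathcal{VRDP}(Q,\theta)$ is NP-complete.*

*(b) Suppose that no trade-off meets $\theta$ and that $Q$ has no mixed atoms. Then $\rho_{vc}(\tau)=\rho(\tau)$ for every VC-cause $\tau$ in $\theta$. Moreover, $\mathcal{VRDP}(Q,\theta)$ and $\mathcal{RDP}(Q,\theta)$ are polynomial-time equivalent.*

*(c) Suppose that no trade-off meets $\theta$ and that every atom is mixed or exogenous. Then $\mathcal{VRDP}(Q,\theta)$ is NP-complete if a nonlinear maximal region meets $\theta$, and is in P otherwise.*

We prove (a) here, and the other two parts in Section 4.2.

*Proof of (a).* Let $K,\varphi,\psi$ be as in Definition 4.1(c), with $K$ meeting $\theta$. Select $\varphi$ and $\psi$, and let $Z$ be the union of the regions contained in $K$ that miss $\psi$. Then $Z$ misses $\alpha\in\mathrm{at}(K)$ iff $\alpha\sqsubseteq_K\psi$. So $\psi\in E$, and $\psi$ is minimal in $E$ because no member of $E$ replaces it.

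We use the instance $D_1$. By Lemma 2.4(a) and (d), every contingency set for $\tau$ contains a base tuple of each gadget. If it contains only one base tuple of $v$, that tuple is at an atom of $E$.

*Case 1: some minimal atom of $E$ is incomparable with $\psi$.* Take the demands of Lemma 2.5. By that lemma and the preceding observation, $\Phi$ is satisfiable iff $\tau$ has a VC-contingency set of size at most $|V|$.

*Case 2: there is no such atom.* Then $\psi$ shields all of $E$. Hence $\varphi\notin E$, so $Z$ meets $\varphi$. Choose $P\in\mathrm{pr}(\varphi)\setminus\mathrm{pr}(\psi)$. This probe misses every atom of $E$.

We reduce from vertex cover. Given a graph with vertex set $V$, create a demand $(P,e)$ for each edge $e$. All demands have the same probe, so a witness carries at most one. The answers are therefore $\bar a$ and the $\bar b_d$.

Given a cover $S$, let $\sigma(v)=\varphi$ for $v\in S$, and $\sigma(v)=\psi$ otherwise. Each $\bar b_d$ has a surviving witness in a gadget of $S$. So $\Lambda_\sigma$ is a VC-contingency set, of size $|V|+|S|$.

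Conversely, let $\Gamma$ be a VC-contingency set, and let $S$ be the set of gadgets with at least two base tuples in $\Gamma$. Then $|\Gamma|\ge|V|+|S|$. A gadget outside $S$ loses its base tuple at an atom of $E$. Since $P$ misses that atom, no witness lying in the gadget survives. Every $\bar b_d$ survives, so $S$ is a cover. □

### 4.2 QUERIES WITHOUT A TRADE-OFF

Without a trade-off, a single cut minimizes both the number of deletions and the harm. The proof is an exchange argument. It is related to the elimination of dominated atoms in (Meliou et al., 2010; Freire et al., 2015), but it must also control the other answers.

**Lemma 4.2.** *Suppose that no trade-off meets $\theta$, and let $u$ be a pin for which an $F_u$-cut exists. Then some minimum-size $F_u$-cut consists of $F_u$-doomed tuples. If $Q$ has no mixed atoms, its tuples are also $F_{u'}$-doomed for every other pin $u'$ of the same tuple $\tau$.*

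*Proof.* Give each tuple of an atom $\alpha$ the weight $|\mathrm{pr}(\alpha)|$. Among the minimum-size $F_u$-cuts, let $\Lambda$ have the greatest total weight. The tuple $\tau$ is doomed for every pin. So consider $t\in\Lambda\setminus\{\tau\}$, and let $\psi$ be its atom.

Let $H$ be the set of $\bar a$-witnesses that use $t$. By minimality, some $h_0\in H$ uses no other tuple of $\Lambda$. In particular $h_0(\theta)\ne\tau$. The set
$$W=\bigcup_{g\in H}\Delta(u,g)$$
is thus open, has no head variables, and meets $\theta$. Let $K$ be its connected component that meets $\theta$.

For $g\in H$, put $g'=u[K\leftarrow g]$, which is an $\bar a$-witness by Lemma 2.1. Let $h=h_0'$. Its tuples outside $\mathrm{at}(K)$ are in $F_u$, and its other tuples are those of $h_0$. Since $h$ must use a tuple of $\Lambda$, we get $\psi\in\mathrm{at}(K)$ and $h(\psi)=t$.

*Claim: if $\alpha\in\mathrm{at}(K)$ replaces $\psi$ in $K$, then $h(\alpha)\in D^x$.*

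For $g\in H$, the witnesses $g'$ and $h$ agree outside $K$ and on $\psi$. The connected components of $\Delta(g',h)$ are therefore regions in $K$ that miss $\psi$, so they miss $\alpha$. Hence $g(\alpha)=g'(\alpha)=h(\alpha)$ for all $g\in H$. As $W$ meets $\alpha$, this tuple differs from $u(\alpha)$.

If it were endogenous, it would lie outside $F_u$. Then $(\Lambda\setminus\{t\})\cup\{h(\alpha)\}$ would be an $F_u$-cut of the same size and greater weight. This proves the claim.

By the claim, no endogenous atom of $\mathrm{at}(K)$ replaces $\psi$. Since $K$ is not a trade-off, every deletable $\varphi\in\mathrm{at}(K)$ with $\psi\not\preceq\varphi$ replaces $\psi$. The claim then gives $h(\varphi)\in D^x$. So $h(\beta)\in F_u$ whenever $\psi\not\preceq\beta$, and $t$ is $F_u$-doomed by Lemma 2.2.

Now suppose that there are no mixed atoms. Then there can be no such $\varphi$, so $\psi$ shields all deletable atoms of $\mathrm{at}(K)$. Let $u'$ be another pin, and let $K'$ be the connected component of $K\cup\Delta(u,u')$ that contains $K$. It is a region that meets $\theta$.

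Choose a minimal atom $\alpha$ among the deletable atoms of $\mathrm{at}(K')$ with $\alpha\sqsubseteq_{K'}\theta$. There are such atoms, since $\theta$ is one. By transitivity of $\sqsubseteq_{K'}$, no deletable atom of $\mathrm{at}(K')$ replaces $\alpha$ in $K'$. As $K'$ is not a trade-off, $\alpha$ shields all deletable atoms of $\mathrm{at}(K')$.

Each variable of $K'\setminus K$ lies in a connected component of $\Delta(u,u')$. That component is a region in $K'$ that misses $\theta$, so it misses $\alpha$. Therefore $K$ meets $\alpha$, and $\psi\preceq\alpha$. It follows that $\psi$ shields all deletable atoms of $\mathrm{at}(K')$.

Finally, $\Delta(u',h)\subseteq K\cup\Delta(u,u')$. So $u'[K'\leftarrow h]$ is an $\bar a$-witness that uses $t$, and its tuples outside $\mathrm{at}(K')$ are in $F_{u'}$. By Lemma 2.2, $t$ is $F_{u'}$-doomed. □

*Proof of Theorem 4.1(b).* Let $\tau$ be a VC-cause, so that some pin $u'$ has a side-effect-free $F_{u'}$-cut. Let $u$ be a pin that survives a smallest ordinary contingency set, and take $\Lambda$ from Lemma 4.2. Then $\Lambda\setminus\{\tau\}$ is a smallest contingency set. The tuples of $\Lambda$ are $F_{u'}$-doomed, so $\Lambda$ is side-effect-free by (1). Hence $\rho_{vc}(\tau)=\rho(\tau)$.

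No fork meets $\theta$, so Theorem 3.2 lets us test whether $\tau$ is a VC-cause. This reduces $\mathcal{VRDP}(Q,\theta)$ to $\mathcal{RDP}(Q,\theta)$.

For the converse, discard all tuples that no $\bar a$-witness uses. If $\tau$ is discarded, then $\rho(\tau)=0$. Otherwise $\rho(\tau)$ is unchanged and $\bar a$ is the only answer, so the two responsibilities coincide. □

Part (c) uses two published results.

- **Consecutive orderings** (Tucker, 1972). Let $\mathcal F$ be a family of subsets of a finite set $A$. Suppose that no ordering of $A$ makes every member of $\mathcal F$ consecutive. Then $A$ has three elements such that any two are joined by a sequence of successively intersecting members of $\mathcal F$, none of which contains the third.
- **Triangle deletion** (Freire et al., 2015, Sec. 3.1). Given binary relations $R_1,R_2,R_3$ and an integer $k$, it is NP-complete to decide whether deleting at most $k$ pairs can falsify $\exists v_1v_2v_3\,(R_1(v_2,v_3)\wedge R_2(v_1,v_3)\wedge R_3(v_1,v_2))$.

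The two halves of the proof adapt the flow algorithm of Meliou et al. (2010) and the triad reduction of Freire et al. (2015).

*Proof of Theorem 4.1(c).* *Tractability.* By Theorem 3.2, we can list the pins $u$ that have a side-effect-free $F_u$-cut. For each of them, Lemma 4.2 and (1) show that some minimum-size $F_u$-cut is side-effect-free. It remains to compute this minimum size.

If no region meets $\theta$, every $\bar a$-witness uses $\tau$, and the size is $1$. Otherwise let $C$ be the maximal region that meets $\theta$. Order the deletable atoms of $\mathrm{at}(C)$ as $\alpha_1,\dots,\alpha_r$, according to Definition 4.1(d).

For every $\bar a$-witness $h$, the $\bar a$-witness $u[C\leftarrow h]$ agrees with $h$ on these atoms and has all its other tuples in $F_u$. So the $F_u$-cuts are exactly the subsets of $D\setminus F_u$ that intersect every sequence $h(\alpha_1),\dots,h(\alpha_r)$.

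Form the layered directed graph with the vertices $h(\alpha_j)$ and the arcs $h(\alpha_j)\to h(\alpha_{j+1})$, over all $\bar a$-witnesses $h$. We show by induction that every path from the first layer to the last comes from one $\bar a$-witness.

Suppose that $g$ uses the first $j$ tuples of the path, and that $h$ uses tuples $j$ and $j+1$. If $g(\alpha_{j+1})=h(\alpha_{j+1})$, keep $g$. Otherwise let $K$ be the connected component of $\Delta(g,h)$ that meets $\alpha_{j+1}$. It is a region in $C$ that misses $\alpha_j$. By linearity it misses $\alpha_1,\dots,\alpha_j$, so $g[K\leftarrow h]$ uses the first $j+1$ tuples.

The required size is thus the value of a minimum vertex cut, with infinite capacity on $F_u$ and unit capacity elsewhere.

*Hardness.* Let a nonlinear maximal region $C$ meet $\theta$. Apply Tucker's theorem to the sets of deletable atoms met by the regions in $C$, and take the union of the regions along each of the three sequences. We obtain deletable atoms $\alpha_1,\alpha_2,\alpha_3$ and regions $K_1,K_2,K_3\subseteq C$, where $K_i$ misses $\alpha_i$ and meets the other two atoms.

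Given $R_1,R_2,R_3$, create an assignment for each triangle $(v_1,v_2,v_3)$. It gives a variable $x$ the triple whose $i$th mark is $v_i$ if $x\in K_i$, and $0$ otherwise. Add the assignment $u$ that is $*$ on $C$ and $(0,0,0)$ elsewhere. Let $D$ consist of the tuples of these assignments. They differ pairwise on open sets, so the FDs hold.

The endogenous tuples are $\tau=u(\theta)$ and the tuples that triangles produce at $\alpha_1,\alpha_2,\alpha_3$. Those at $\alpha_i$ correspond bijectively to the pairs of $R_i$ that occur in triangles.

By connectivity, a witness other than $u$ has no value $*$ and has a single $i$th mark $v_i$ on each $K_i$. Its tuples at the three atoms show that $(v_1,v_2,v_3)$ is a triangle. So the witnesses are exactly the listed assignments, and they all give the same answer. The VC-contingency sets for $\tau$ therefore correspond to the sets of such pairs that destroy all triangles. □

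Theorem 4.1(a) and (c) classify the problem for arbitrary partitions. For the other setting of Salimi and Bertossi (2015), we use the result of Freire et al. (2015, Sec. 5) that responsibility is in P or NP-complete for every Boolean self-join-free conjunctive query with FDs and with all relations endogenous.

**Corollary 4.3.** *If all atoms are endogenous, then $\mathcal{VRDP}(Q)$ is in P or NP-complete. It is NP-complete if $Q$ has a trade-off, and otherwise has the complexity of ordinary responsibility.*

*Proof.* Apply Theorem 4.1(a) and (b) to each atom. The problem $\mathcal{RDP}(Q)$ is equivalent to responsibility for the Boolean query obtained by erasing, from the atoms and the FDs, the variables that lie in no region. This is because all $\bar a$-witnesses agree on those variables. □

**Example 4.1.** (ex. 1.1, 2.1 and 3.1 cont.) Each entry below gives the complexity of $\mathcal{VCP}$, $\mathcal{VCDP}$ and $\mathcal{VRDP}$, in that order. There are no FDs, and NPC stands for NP-complete.

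| Query | All atoms endogenous | Arbitrary partitions |
|---|---|---|
| $Q(y)\leftarrow R(y,x),S(x)$ | P, P, P | P, P, P |
| $Q(y)\leftarrow R(y,x,z),S(x)$ | P, P, NPC | P, P, NPC |
| $Q(y)\leftarrow R(y,x,z),S(x),T(z)$ | P, P, NPC | NPC, NPC, NPC |
| $Q(y)\leftarrow R(y,x_1,x_2),S(x_1,z),T(z,x_2)$ | P, NPC, NPC | NPC, NPC, NPC |
| $Q(y_1,y_2)\leftarrow R(y_1,x),S(x,y_2)$ | NPC, NPC, NPC | NPC, NPC, NPC |

The first four queries are head-dominated. Ordinary responsibility is tractable for all but the fourth, because they are linear in the sense of Meliou et al. (2010) once the answer is fixed. So the two earlier classifications do not distinguish among the first three rows. □

## 5 CONCLUSIONS

For conjunctive queries without self-joins, conditioning on the other answers creates two sources of hardness. A fork offers deletions with incomparable side effects. A trade-off also covers the case where fewer deletions have greater side effects. Both conditions depend only on the query, its FDs and the declarations of its relations, and both can be checked by finite inspection.

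One case of the responsibility problem remains unclassified: queries with both endogenous and mixed atoms, when no trade-off meets $\theta$. There Theorem 3.2 and Lemma 4.2 reduce the problem to finding a smallest ordinary contingency set that spares a given witness, and we have not classified that problem. We also make no claims about self-joins or recursion. For ordinary causality under recursion, see (Bertossi and Salimi, 2017; Thapa and Staab, 2026).

Restrictions on deletions have been studied in other forms. Miao et al. (2020) consider forbidden deletions for queries without existential variables. Makhija and Gatterbauer (2025) give integer programs for a framework that combines deletion and preservation requirements over several views. It would be interesting to know whether shielding also locates the tractable cases when the answers to be preserved belong to a different view.
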